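# Stochastic Mirror Descent Over Time-varying Networks: Regret with an Additive Network Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a single-loop stochastic mirror descent algorithm for minimizing an average of fixed nonsmooth convex functions over a balanced time-varying network whose mixing time is at most a known $\tau$. Its regret is the expected error of the global objective at the query points, summed over $T$ rounds and averaged over the agents. With tuned constant step-sizes, the regret is at most $2GR\sqrt T+6\zeta R\tau\sqrt{\ln(1+T/\tau)}$. Here $G$ bounds the stochastic subgradients, $R$ bounds the initial distance, and $\zeta$ is a Lipschitz constant of the differences between the local and global objectives. Thus the network contributes an additive term, in place of the usual factor $\sqrt\tau$. On high-dimensional Euclidean balls, for worst-case networks and $T\ge\tau$, we prove a matching lower bound for all randomized algorithms, including the square root of the logarithm. A second tuning gives the last-iterate error $GR/\sqrt T+3\zeta R\tau/T$, which is optimal in the same sense.**

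***Index Terms*— Distributed convex optimization, mirror descent, time-varying network, regret, lower bound**

## I. Introduction

In distributed learning, estimation and control, an agent often obtains a subgradient at the decision it is currently using. The quality of the whole trajectory then matters, as well as that of a final output. This paper asks how much a slowly mixing network must cost along the trajectory.

Wang, Zhou and Hong [1] studied distributed stochastic mirror descent with fixed step-sizes. Their main result, Theorem 3.2, bounds the time average of the *local* losses $f_i(x_i^k)-f_i(x^*)$ by $O(1/T)$ plus a floor of $\eta G^2/\sigma$ per agent. Here $\eta$ is the step-size and $\sigma$ is the modulus of the mirror map. Local losses alone do not measure optimality, since agents that never communicate also make them small. Passing to the global objective adds the disagreement between agents, whose bound in [1] has a network-dependent floor.

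The same effect appears in the classical analyses [2], [3]. After tuning, such arguments give regret of order $\sqrt{\tau T}$, up to logarithms. The distributed subgradient method is asymptotically independent of the network for step-sizes $k^{-p}$ with $1/2<p<1$, but not at the optimal exponent $1/2$ [4]. For adversarially changing losses, a multiplicative network factor is unavoidable [5]. Mini-batching removes it for stochastic losses, but relies on smoothness [6].

More is known about a single final output. Optimal nonsmooth methods were given in [7], [8] for fixed graphs. For time-varying graphs, the best results we know are those of Kovalev et al. [9] and their stochastic extension by Divilkovskiy and Gasnikov [10]. For unconstrained Euclidean problems, they reach accuracy $\epsilon$ with $O(\chi GR/\epsilon)$ communications and $O(G^2R^2/\epsilon^2)$ subgradients, where $\chi$ is the network condition number. These guarantees concern an averaged output and do not cover the points queried in the inner loops. They also do not improve when the local objectives are similar. For similar nonsmooth objectives, Arjevani and Shamir [11] noted a lower bound and left both a formal definition and the upper bound open.

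We consider the problem

$$\min\ F(x)=\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t. } x\in\bigcap_{i=1}^m X_i, \tag{1}$$

where only agent $i$ has access to the convex function $f_i$ and the closed convex set $X_i\subseteq\mathbb R^n$. Let $x^*$ be a solution. In round $k$, agent $i$ queries one point $x_i^k\in X_i$ and then communicates once. We measure

$$\Delta_k=\mathbb E\Big[\frac1m\sum_{i=1}^mF(x_i^k)\Big]-F(x^*),\qquad \mathrm{Reg}_T=\sum_{k=1}^T\Delta_k,$$

and write $\Lambda_T=\ln(1+T/\tau)$. Our contributions, under the assumptions of Section II, are the following.

- For arbitrary fixed, uncoordinated step-sizes, we obtain the network-free floor of [1] for the *global* objective. If each $f_i$ is bounded below on $X_i$, the time-averaged disagreement tends to zero. Tuning gives $\mathrm{Reg}_T\le2GR\sqrt T+6\zeta R\tau\sqrt{\Lambda_T}$.
- A second tuning gives $\Delta_T\le GR/\sqrt T+3\zeta R\tau/T$. This replaces the Lipschitz constant in the communication bounds of [9], [10] by $\zeta$, which is at most twice as large and can be much smaller. With $\zeta$ as the measure of similarity, it supplies the convex Lipschitz upper bound asked for in [11].
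- On high-dimensional Euclidean balls and worst-case networks, we show that the minimax regret is
$$\Theta\big(GR\sqrt T+\zeta R\min\{T,\tau\sqrt{\Lambda_T}\}\big).$$
The lower bound allows randomization and messages of any size.

Unlike the method of [1], ours sends two vectors per round and uses a bound on the mixing time. As in [1], the main bounds are averaged over agents; we prove bounds for each individual agent in the unconstrained Euclidean case. When the sets $X_i$ differ, each iterate satisfies its own constraint, and the other constraints are controlled only through the disagreement.

Section II states the assumptions. Section III presents the algorithm and the upper and lower bounds. Section IV concludes.

## II. Preliminaries and Assumptions

### A. Graph Theory

In round $k$, the $m\ge2$ agents communicate along a set $\mathcal E(k)$ of directed links. The deterministic weight matrix $W(k)=[w_{ij}^k]$ has $w_{ij}^k=0$ unless $i=j$ or $(j,i)\in\mathcal E(k)$. Put $\Phi(k,t)=W(k)\cdots W(t)$ and

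$$\varrho_l=\sup_{t\ge1}\Big\|\Phi(t+l-1,t)-\tfrac1m\mathbf 1\mathbf 1^\top\Big\|_2,\qquad \tau_2=1+\sum_{l\ge1}\varrho_l .$$

We call $\tau_2$ the mixing time. Define $\tau_\infty$ in the same way, using the maximum absolute row sum in place of the spectral norm.

**Assumption 2.1:** Every $W(k)$ has unit row and column sums and spectral norm at most one. The agents know a number $\tau\ge\tau_2$.

The networks of [1] mix geometrically [1, Lemma 3.1], so they have $\tau_2<\infty$. No individual graph needs to be connected. In the model of [9], [10], we have $\varrho_l\le(1-1/\chi)^{l/2}$ and hence $\tau_2\le2\chi$.

### B. Convex Theory

Let $x^0$ be a common starting point, and let $\mathcal X$ be a convex set containing $x^0$ and all $X_i$. Fix a norm $\|\cdot\|\ge\|\cdot\|_2$ with dual norm $\|\cdot\|_*$.

**Assumption 2.2:** The function $\phi$ is differentiable and $\sigma$-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$. Its Bregman divergence

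$$B(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$$

satisfies $B(x^*,x^0)\le\sigma R^2/2$.

In particular, $\|x^*-x^0\|_2\le R$. By the *Euclidean case* we mean $\|\cdot\|=\|\cdot\|_2$, $\phi=\frac12\|\cdot\|_2^2$ and $\sigma=1$.

If $v^+$ minimizes $\langle g,\cdot\rangle+cB(\cdot,v)$ over $X_i$, its optimality condition gives the standard three-point inequality

$$\langle g,v^+-x^*\rangle\le c\,[B(x^*,v)-B(x^*,v^+)-B(v^+,v)]. \tag{2}$$

The analysis also applies to the entropy on a common simplex with the $\ell_1$ norm, since the iterates stay positive when $x^0$ is. We do not assume that $B$ is convex in its second argument.

**Assumption 2.3:** Each $f_i$ is finite and convex on $\mathcal X$, and:

(a) A query at $x\in X_i$ returns a vector $d$ with $\mathbb E[d\mid\text{past}]\in\partial f_i(x)$ and $\mathbb E[\|d\|_*^2\mid\text{past}]\le G^2$.

(b) The function $f_i-F$ is $\zeta$-Lipschitz on $\mathcal X$ with respect to $\|\cdot\|_2$.

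If the $f_i$ are $G$-Lipschitz on $\mathcal X$ in the Euclidean norm, as in [1], then (b) holds automatically with $\zeta=2G$.

For stacked vectors $x=(x_1,\dots,x_m)$, write

$$\bar x=\frac1m\sum_ix_i,\qquad Px=(x_i-\bar x)_i,\qquad \langle x,y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle,\qquad |x|^2=\langle x,x\rangle .$$

A single vector is identified with its constant stack.

## III. Distributed Algorithm and Main Results

---

**Algorithm 1** Distributed Stochastic Mirror Descent with Averaged Queries

**Input:** step-sizes $\eta_i>0$, a gain $\gamma\ge0$, and an averaging parameter $b\ge1$. Set

$$a_k=\frac{k+b-1}{b},\qquad \lambda=3\gamma\tau,\qquad\theta=\frac1{2\tau}.$$

**Initialize:** $x_i^0=v_i^0=z_i^0=u_i^0=x^0$ and $d_i^0=0$.

**For** $k=1,2,\dots$, each agent $i$ performs three steps.

*Mirror step:*

$$y_i^k=\gamma(a_k-1)(x_i^{k-1}-z_i^{k-1})+\lambda(v_i^{k-1}-u_i^{k-1}),$$

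$$v_i^k=\arg\min_{v\in X_i}\Big\{\langle d_i^{k-1}+y_i^k,v\rangle+\Big(\frac1{\eta_i}+\frac\lambda\sigma\Big)B(v,v_i^{k-1})\Big\}. \tag{3}$$

*Query step:* obtain a stochastic subgradient $d_i^k$ of $f_i$ at

$$x_i^k=\Big(1-\frac1{a_k}\Big)x_i^{k-1}+\frac1{a_k}v_i^k. \tag{4}$$

*Communication step:*

$$z_i^k=\sum_jw_{ij}^k\Big[\Big(1-\frac1{a_k}\Big)z_j^{k-1}+\frac1{a_k}v_j^k\Big],\qquad u_i^k=\sum_jw_{ij}^k\big[(1-\theta)u_j^{k-1}+\theta v_j^k\big]. \tag{5}$$

---

Since $a_1=1$, the point $x_i^k$ is a convex combination of $v_i^1,\dots,v_i^k$ and lies in $X_i$.

**Remark 3.1:** The ingredients have earlier sources. Querying at running averages comes from [12], [13], and was used for smooth decentralized problems in [14]. Taking $b>1$ to control a sum of errors parallels the use of extra friction in [15]. The first part of $y_i^k$ acts as integral feedback [16], or as an increasing penalty [17]. The second resembles elastic averaging [18]. The key step here is Lemma 3.2, which shows that the elastic term absorbs all errors caused by incomplete mixing, at a cost independent of $T$.

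Assumptions 2.1–2.3 are in force for all upper bounds below. Define

$$r^k=Pv^k,\qquad D_k=|Px^k|,\qquad \tilde y^k=y^k+\lambda(v^k-v^{k-1}).$$

For a scalar sequence $\psi$, let $\mathcal L_k[\psi]=a_k\psi_k-(a_k-1)\psi_{k-1}$. Since $a_1=1$ and $a_{k+1}-a_k=1/b$,

$$\sum_{k=1}^T\mathcal L_k[\psi]=\frac{b-1}b\sum_{k=1}^T\psi_k+\frac Tb\psi_T. \tag{6}$$

We also use $0\le a_k-1\le a_{k-1}$. The first two lemmas hold for every realization of the subgradients.

**Lemma 3.1:** For every $i$ and $T$,

$$\sum_{k=1}^T\langle d_i^k+\tilde y_i^k,v_i^k-x^*\rangle\le\frac{\sigma R^2}{2\eta_i}+\frac{\lambda R^2}2+\frac{\eta_i}{2\sigma}\sum_{k=1}^T\|d_i^k\|_*^2 .$$

*Proof:* Drop the index $i$, and let $Q=\|v^T-x^*\|^2+\sum_{k=1}^T\|v^k-v^{k-1}\|^2$. Summing (2) and using strong convexity gives

$$\sum_{k=1}^T\langle d^{k-1}+y^k,v^k-x^*\rangle\le\Big(\frac\sigma{2\eta}+\frac\lambda2\Big)(R^2-Q).$$

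Next, $2\langle v^k-v^{k-1},v^k-x^*\rangle=\|v^k-x^*\|_2^2-\|v^{k-1}-x^*\|_2^2+\|v^k-v^{k-1}\|_2^2$, so

$$\sum_{k=1}^T\langle\tilde y^k-y^k,v^k-x^*\rangle\le\frac\lambda2Q.$$

Finally, summation by parts and Young's inequality give

$$\begin{aligned}\sum_{k=1}^T\langle d^k-d^{k-1},v^k-x^*\rangle&=\langle d^T,v^T-x^*\rangle+\sum_{k=1}^{T-1}\langle d^k,v^k-v^{k+1}\rangle\\&\le\frac\sigma{2\eta}Q+\frac\eta{2\sigma}\sum_{k=1}^T\|d^k\|_*^2 .\end{aligned}$$

Adding the three inequalities cancels $Q$. ∎

**Lemma 3.2:** Let $\psi_k=\frac\gamma2(a_k+\tau)D_k^2$. For every $T$,

$$\sum_{k=1}^T\langle\tilde y^k,v^k-x^*\rangle\ge\sum_{k=1}^T\mathcal L_k[\psi]-3\gamma\tau^2R^2 .$$

*Proof:* The matrices $W(k)$ preserve averages and commute with $P$. Hence (4) and (5) give $\bar z^k=\bar x^k$. The average of $\tilde y^k$ is therefore $\lambda(\bar v^k-\bar u^{k-1})$, and

$$P\tilde y^k=\gamma(a_k-1)Px^{k-1}+\lambda r^k-h^k,\qquad h^k:=\gamma(a_k-1)Pz^{k-1}+\lambda Pu^{k-1}. \tag{7}$$

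By orthogonality,

$$\langle\tilde y^k,v^k-x^*\rangle=\lambda\langle\bar v^k-\bar u^{k-1},\bar v^k-x^*\rangle+\langle P\tilde y^k,r^k\rangle .$$

*The average part.* We have $\bar u^k=\bar u^{k-1}+\theta(\bar v^k-\bar u^{k-1})$ with $0<\theta\le1$. Expanding the square gives

$$\|\bar u^k-x^*\|_2^2-\|\bar u^{k-1}-x^*\|_2^2\le2\theta\langle\bar v^k-\bar u^{k-1},\bar v^k-x^*\rangle .$$

So the average parts sum to at least $-\lambda R^2/(2\theta)=-3\gamma\tau^2R^2$.

*The mixing error.* Applying $P$ to (5) gives

$$a_kPz^k=W(k)\big[(a_k-1)Pz^{k-1}+r^k\big],\qquad Pu^k=W(k)\big[(1-\theta)Pu^{k-1}+\theta r^k\big].$$

Unroll these recursions from $Pz^0=Pu^0=0$, using $(a_{k+1}-1)/a_k\in[0,1]$. We get

$$h^k=\sum_{t=1}^{k-1}c_{kt}\Phi(k-1,t)r^t,\qquad0\le c_{kt}\le\gamma+\lambda\theta=\tfrac52\gamma, \tag{8}$$

with deterministic scalars $c_{kt}$. Each $r^t$ has zero average, so $|\Phi(k-1,t)r^t|\le\varrho_{k-t}|r^t|$. Using $2|r^t||r^k|\le|r^t|^2+|r^k|^2$, we obtain

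$$\sum_{k=1}^T\langle h^k,r^k\rangle\le\tfrac52\gamma(\tau-1)\sum_{k=1}^T|r^k|^2 . \tag{9}$$

*The disagreement part.* By (4), $a_kPx^k=(a_k-1)Px^{k-1}+r^k$. Squaring gives

$$\begin{aligned}2\langle(a_k-1)Px^{k-1},r^k\rangle&=a_k^2D_k^2-(a_k-1)^2D_{k-1}^2-|r^k|^2\\&\ge\mathcal L_k[aD^2]-|r^k|^2,\end{aligned}$$

where $aD^2$ denotes the sequence $a_kD_k^2$. Since $\lambda-\frac\gamma2-\frac52\gamma(\tau-1)\ge\frac{\gamma\tau}2$, (7) and (9) yield

$$\sum_{k=1}^T\langle P\tilde y^k,r^k\rangle\ge\frac\gamma2\sum_{k=1}^T\mathcal L_k[aD^2]+\frac{\gamma\tau}2\sum_{k=1}^T|r^k|^2 .$$

Convexity of $|\cdot|^2$ and (4) give $|r^k|^2\ge\mathcal L_k[D^2]$. The right side is thus at least $\sum_k\mathcal L_k[\psi]$. ∎

We now combine the two lemmas. Define

$$\ell_k=\mathbb E\Big[\frac1m\sum_if_i(x_i^k)\Big]-F(x^*),\qquad H_k=\ell_k+\frac\gamma2(a_k+\tau)\,\mathbb ED_k^2,$$

$$M_T=\frac1m\sum_i\Big(\frac{\sigma R^2}{2\eta_i}+\frac{\eta_iG^2T}{2\sigma}\Big)+\frac92\gamma\tau^2R^2 .$$

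**Lemma 3.3:** If $b=1$, then $H_T\le M_T/T$. If $b>1$, then $\sum_{k=1}^TH_k\le\frac b{b-1}M_T$.

*Proof:* For $k\ge2$, the optimality condition of (3) gives $\|v_i^k-v_i^{k-1}\|\le\frac{\eta_i}\sigma\|d_i^{k-1}+y_i^k\|_*$. By induction, all iterates are square integrable. Also, $f_i$ is Lipschitz on $X_i$ by Assumption 2.3(a). All expectations below are therefore finite.

The points $v_i^k$ and $x_i^k$ are determined before $d_i^k$ is drawn, and

$$v_i^k-x^*=(x_i^k-x^*)+(a_k-1)(x_i^k-x_i^{k-1}).$$

Applying the subgradient inequality at $x_i^k$ to both terms gives $\mathbb E\langle d^k,v^k-x^*\rangle\ge\mathcal L_k[\ell]$.

Average Lemma 3.1 over $i$, take expectations, and use Lemma 3.2 and (6). Since $\lambda/2+3\gamma\tau^2\le\frac92\gamma\tau^2$, we obtain

$$(b-1)\sum_{k=1}^TH_k+TH_T\le bM_T\qquad\text{for all }T. \tag{10}$$

This proves the claim for $b=1$. For $b>1$, let $S_T=\sum_{k\le T}H_k$. Then (10) reads

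$$(T+b-1)S_T\le TS_{T-1}+bM_T .$$

As $S_0=0$ and $M_T$ is nonnegative and nondecreasing, induction gives $S_T\le\frac b{b-1}M_T$. ∎

We will repeatedly use the estimate

$$\sum_{k=1}^T\frac1{a_k+\tau}\le\sum_{k=1}^T\frac b{k+\tau}\le b\Lambda_T. \tag{11}$$

The first theorem shows that the disagreement vanishes even though the step-sizes are fixed.

**Theorem 3.1 (Disagreement):** Let $\gamma>0$.

(a) Suppose $b>1$ and $\Gamma:=F(x^*)-\frac1m\sum_i\inf_{X_i}f_i$ is finite. Then

$$\frac1T\sum_{k=1}^T\mathbb ED_k\le\frac1T\sqrt{\frac{2b\Lambda_T}\gamma\Big(\frac b{b-1}M_T+\Gamma T\Big)},$$

which is $O(\sqrt{\ln T/T})$ for fixed parameters.

(b) In the Euclidean case, suppose all $X_i=\mathbb R^n$, all $\eta_i=\eta$, $\eta\gamma\tau^2\ge1$ and $\tau\ge6\tau_\infty$. Then, for every $i$ and $k$,

$$\big(\mathbb E\|x_i^k-\bar x^k\|_2^2\big)^{1/2}\le\frac{8G}{\gamma(a_k+\tau)} .$$

*Proof:* (a) Since $\ell_k\ge-\Gamma$, Lemma 3.3 gives

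$$\frac\gamma2\sum_{k=1}^T(a_k+\tau)\mathbb ED_k^2\le\frac b{b-1}M_T+\Gamma T.$$

Apply the Cauchy–Schwarz inequality and (11).

(b) For a random stack $x$, let $N(x)=\max_i(\mathbb E\|x_i\|_2^2)^{1/2}$. Put $s^k=a_kPx^k$ and $p^k=h^k-Pd^{k-1}$. Let $\kappa_1=0$, and let $\kappa_k=(a_k-1)/a_{k-1}\in[0,1]$ for $k\ge2$.

Step (3) now reads $v^k-v^{k-1}=-\eta(d^{k-1}+\tilde y^k)$. With (7), this gives

$$\frac{r^k-r^{k-1}}\eta+\lambda r^k=-\gamma\kappa_ks^{k-1}+p^k,\qquad s^k=\kappa_ks^{k-1}+r^k. \tag{12}$$

Let $\hat r,\hat s,\hat p$ be the maxima of $N(r^k),N(s^k),N(p^k)$ over an arbitrary finite horizon. From (8) and the first equation in (12),

$$\hat p\le2G+\tfrac52\gamma\tau_\infty\hat r\le2G+\tfrac5{36}\lambda\hat r,\qquad\lambda\hat r\le\gamma\hat s+\hat p. \tag{13}$$

Set $\omega^k=s^k+r^k/(\eta\lambda)$ and $\mu_k=\kappa_k(1-\gamma/\lambda)$. Then (12) gives

$$\omega^k=\mu_k\omega^{k-1}+(1-\mu_k)\frac{r^{k-1}}{\eta\lambda}+\frac{p^k}\lambda .$$

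Here $\omega^0=0$ and $\gamma/\lambda\le1-\mu_k\le1$. By induction, $N(\omega^k)\le\hat r/(\eta\lambda)+\hat p/\gamma$. Hence

$$\gamma\hat s\le\frac{2\gamma}{\eta\lambda}\hat r+\hat p\le\tfrac29\lambda\hat r+\hat p .$$

Combining this with (13) gives $\lambda\hat r\le4G+\frac12\lambda\hat r$. Therefore $\lambda\hat r\le8G$ and $\gamma\hat s\le5G$.

Finally, $Px^k$ is a convex combination of $r^1,\dots,r^k$, so

$$(a_k+\tau)N(Px^k)\le\hat s+\tau\hat r\le8G/\gamma .\qquad∎$$

The next theorem is the main upper bound.

**Theorem 3.2 (Convergence rate):** Let Assumptions 2.1–2.3 hold. For all $\eta_i>0$, $\gamma>0$ and $T\ge1$:

(a) If $b>1$, then

$$\mathrm{Reg}_T\le\frac b{b-1}M_T+\frac{b\zeta^2\Lambda_T}{2\gamma}.$$

(b) If $b=1$, then

$$\Delta_T\le\frac1T\Big(M_T+\frac{\zeta^2}{2\gamma}\Big).$$

(c) Under the conditions of Theorem 3.1(b), these bounds hold with $\Delta_k$ replaced by $\mathbb EF(x_j^k)-F(x^*)$ for any single agent $j$, after adding $8bG^2\Lambda_T/\gamma$ in (a) and $8G^2/(\gamma T)$ in (b).

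*Proof:* The functions $F-f_i$ sum to zero. By Assumption 2.3(b),

$$\frac1m\sum_i(F-f_i)(x_i^k)=\frac1m\sum_i\big[(F-f_i)(x_i^k)-(F-f_i)(\bar x^k)\big]\le\zeta D_k .$$

Young's inequality then gives

$$\Delta_k\le\ell_k+\zeta\,\mathbb ED_k\le H_k+\frac{\zeta^2}{2\gamma(a_k+\tau)}. \tag{14}$$

Parts (a) and (b) follow from Lemma 3.3 and (11). In (c), $F$ is convex and $G$-Lipschitz on $\mathbb R^n$, so

$$F(x_j^k)\le\frac1m\sum_iF(x_i^k)+G\|x_j^k-\bar x^k\|_2 .$$

Now apply Theorem 3.1(b) and (11). ∎

**Corollary 3.1:** Let $\eta_i=\sigma R/(G\sqrt T)$ for all $i$. For $b>1$ and $\gamma=\zeta\sqrt{(b-1)\Lambda_T}/(3\tau R)$,

$$\mathrm{Reg}_T\le\frac b{b-1}GR\sqrt T+\frac{3b}{\sqrt{b-1}}\,\zeta R\tau\sqrt{\Lambda_T}. \tag{15}$$

At $b=2$, the two constants are $2$ and $6$. For $b=1$ and $\gamma=\zeta/(3\tau R)$,

$$\Delta_T\le\frac{GR}{\sqrt T}+\frac{3\zeta R\tau}T. \tag{16}$$

*Proof:* Substitute $M_T=GR\sqrt T+\frac92\gamma\tau^2R^2$ in Theorem 3.2. If $\zeta=0$, then $\Delta_k=\ell_k$, and Lemma 3.3 applies directly with $\gamma=0$. ∎

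In the setting of Theorem 3.2(c), take $b=2$, $\zeta=2G$ and $\gamma=1/(\eta\tau^2)$. Every agent then has regret at most

$$\frac{10R^2}\eta+\eta G^2(T+20\tau^2\Lambda_T),$$

which is $O\big(GR(\sqrt T+\tau\sqrt{\Lambda_T})\big)$ for the best $\eta$.

**Remark 3.2 (Comparison with [1]):** Take $b=2$. Lemma 3.3 recovers the local-loss bound of [1], with the same floor and a different constant in the $O(1/T)$ term. Theorem 3.2 gives

$$\frac{\mathrm{Reg}_T}T\le O\Big(\frac{\ln T}T\Big)+\frac1m\sum_i\frac{\eta_iG^2}\sigma$$

for the global objective.

The algorithm of [1] cannot match (15) with any common fixed step-size $\eta$. To see this, take two agents with Euclidean steps on $[-1,1]^2$, started at $0$. Let them average exactly every $\tau\ge2$ rounds and be isolated otherwise, where $\tau$ divides $T$. Use minimum-norm subgradients of

$$f_{1,2}(s,t)=|s|\pm2s-\mu t,\qquad\mu=\min\{1,1/(2\eta T)\}.$$

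Then $F-F(x^*)=|s|+\mu(1-t)$. Throughout the run $t\le1/2$, and $|s|=\min\{1,l\eta\}$ at $l$ steps after the start or the latest averaging. Hence

$$\mathrm{Reg}_T\ge\tfrac T4\min\{1,\eta\tau\}+\tfrac14\min\{2T,1/\eta\}\ge\tfrac14\sqrt{\tau T}.$$

**Remark 3.3 (Use of the network):** Communicating only once every $L$ queries amounts to inserting identity matrices, which multiplies $\tau_2$ by at most $L$. With $K$ communications and $T=KL$ queries, (16) becomes $GR/\sqrt T+3\zeta R\tau/K$. Thus $O(1+\tau\zeta R/\epsilon)$ communications suffice for accuracy $\epsilon$.

Alternatively, the agents can take $b=2$ and $\tau=\sqrt{T/\ln(1+T)}$ without any knowledge of the network. By (15), the regret is then at most $(2G+6\zeta)R\sqrt T$ on every network whose mixing time is below this value.

We turn to lower bounds. An *algorithm* now means any randomized procedure in which, in each round, every agent queries one point of its set and then sends arbitrary messages along the active links. The oracle may also reveal function values.

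**Theorem 3.3 (Lower bound):** Let $m\ge2$ and $\tau,T\ge1$ be integers, let $0\le\zeta\le G$, and let $n\ge1024\,T^4\ln(160mT^3)$. Consider the Euclidean case with every $X_i$ equal to the ball of radius $R$ about $x^0=0$. There is a network with $\tau_2=\tau$ on which every algorithm satisfies

$$\sup\mathrm{Reg}_T\ge\max\Big\{GR\Big(\sqrt T-\frac14\Big),\ \frac{\zeta R}{81}\min\{T,\tau\sqrt{\Lambda_T}\}\Big\},$$

$$\sup\Delta_T\ge\max\Big\{GR\Big(\frac1{\sqrt T}-\frac1{4T}\Big),\ \frac{\zeta R}{81}\min\Big\{1,\frac\tau T\Big\}\Big\}.$$

The suprema are over instances that satisfy Assumption 2.3 with noiseless oracles.

The proof uses Nemirovski's function [19], chains split between two groups as in [11], and random directions as in [20]. The factor $\sqrt{\Lambda_T}$ comes from placing chains of all dyadic lengths in one instance.

*Proof:* By scaling, assume $R=1$. When $\tau$ divides $k$, use the complete graph with $W(k)=\frac1m\mathbf 1\mathbf 1^\top$. Otherwise use no links and $W(k)=I$. Then $\tau_2=\tau$. This network also satisfies Assumption 2.1 of [1]. We say that round $k$ belongs to *period* $\lceil k/\tau\rceil$.

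The oracle returns the value and the minimum-norm subgradient. Its answer therefore depends only on the function near the query.

*Step 1: hidden directions.* Let $\varepsilon=1/(16T^2)$. Each instance below is built from a uniformly random orthonormal family of at most $8T$ vectors. We compare the true run with an auxiliary run that uses the same random seed but receives answers from truncated functions.

In the auxiliary run, each query will be a function of the seed and a prescribed subfamily. Call the remaining vectors *hidden* for that query. Given the seed and the subfamily, a hidden vector $e$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The standard spherical cap bound gives, for the query $x$,

$$\Pr(|\langle e,x\rangle|\ge\varepsilon)\le2e^{-n\varepsilon^2/4}.$$

Let $\mathcal A$ be the event that $|\langle e,x\rangle|<\varepsilon$ for all auxiliary queries and all their hidden vectors. There are at most $8mT^2$ such pairs, so $\Pr(\mathcal A)\ge1-1/(10T)$.

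We will check that, on $\mathcal A$, the truncated and true functions agree near each auxiliary query. By induction on the rounds, the two runs then coincide on $\mathcal A$. Off $\mathcal A$, all errors are nonnegative. In the rest of the proof, expectations include the random family, and a lower bound on such an average implies one on the supremum.

*Step 2: the oracle term.* Give every agent the function

$$f(x)=G\max_{1\le l\le T}\big(\langle e_l,x\rangle-2l\varepsilon\big).$$

In round $k$, truncate it to the indices $l\le k$. Then $e_k,\dots,e_T$ are hidden for the queries of round $k$. On $\mathcal A$, every omitted term is strictly smaller than the term with $l=k$, so the runs coincide.

On $\mathcal A$, every query also has $f(x)\ge-G(2T+1)\varepsilon$. The point $-T^{-1/2}\sum_le_l$ has value $-G(T^{-1/2}+2\varepsilon)$. Thus, for all $k\le T$,

$$\Delta_k\ge G\Big(1-\frac1{10T}\Big)\Big(\frac1{\sqrt T}-\frac1{8T}\Big)\ge G\Big(\frac1{\sqrt T}-\frac1{4T}\Big).$$

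This proves the first term of both bounds.

*Step 3: several chains in one instance.* Fix $J\le T$ and integers $2\le L_j\le2T$, $j=1,\dots,J$, with $\sum_jL_j\le4T$. Index the random vectors as $e_{j,l}$ for $1\le l\le2L_j$, and call $l$ the *level*. Put

$$\delta_j=(2L_j)^{-3/2}J^{-1/2}\ge2\varepsilon,\qquad\xi_{j,0}=2L_j\delta_j,\qquad\xi_{j,l}=\langle e_{j,l},x\rangle .$$

Define the residuals $\rho_{j,l}(x)=\max\{0,\xi_{j,l-1}-\xi_{j,l}-\delta_j\}$ and the objectives

$$f_i(x)=\frac\zeta2\Big(\sum_{j}\ \sum_{l\equiv i\ (\mathrm{mod}\ 2)}\rho_{j,l}(x)^2\Big)^{1/2}.$$

The square root is the distance from an affine image of $x$ to the nonpositive orthant. The linear part of that affine map has orthogonal rows of norm at most $\sqrt2$. Hence $f_i$ is convex and $\zeta/\sqrt2$-Lipschitz.

Each parity class contains between one third and two thirds of the agents. So $f_i-F$ has Lipschitz constant at most $\frac23\sqrt2\,\zeta\le\zeta$, and

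$$F(x)\ge\frac\zeta6\Big(\sum_{j,l}\rho_{j,l}(x)^2\Big)^{1/2}. \tag{17}$$

All residuals vanish at the point $\sum_{j,l}(2L_j-l)\delta_je_{j,l}$. Its squared norm is at most $\sum_j(2L_j)^3\delta_j^2=1$. Hence $F(x^*)=0$.

In period $q$, truncate the objectives by keeping only the residuals with $l\le q$. Let $q_i\in\{q-1,q\}$ have the parity of $i$. All answers from earlier periods involve only levels at most $q-1$. The answers to agent $i$ in period $q$ involve only levels at most $q_i$, and no message arrives before the period ends. So all levels above $q_i$ are hidden for its queries in that period.

Every residual omitted from $f_i$ has $l\ge q_i+2$, and thus involves two hidden vectors. On $\mathcal A$, we have $\xi_{j,l-1}-\xi_{j,l}<2\varepsilon\le\delta_j$, so this residual vanishes near the query. The runs therefore coincide on $\mathcal A$.

Now suppose $q<L_j$. On $\mathcal A$, every query of period $q$ has $\xi_{j,L_j}<\delta_j/2$. Telescoping gives

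$$\sum_{l=1}^{L_j}\rho_{j,l}\ge\xi_{j,0}-\xi_{j,L_j}-L_j\delta_j\ge\tfrac34L_j\delta_j .$$

By the Cauchy–Schwarz inequality and (17),

$$F(x)\ge\frac\zeta8\sqrt{L_j}\,\delta_j\ge\frac{\zeta}{24L_j\sqrt J}.$$

Since $\Pr(\mathcal A)\ge0.9$, we conclude that

$$\Delta_k\ge\frac\zeta{27L_j\sqrt J}\qquad\text{whenever }k\le T\text{ and }\lceil k/\tau\rceil<L_j. \tag{18}$$

*Step 4: choosing the lengths.* First take $J=1$ and $L_1=\lceil T/\tau\rceil+1\le3\max\{1,T/\tau\}$. Then (18) gives $\Delta_k\ge\frac\zeta{81}\min\{1,\tau/T\}$ for all $k\le T$. This proves the bound on $\Delta_T$, and also the regret bound when $T\le\tau$.

For $T>\tau$, take $J=\lfloor\log_2(1+T/\tau)\rfloor$ and $L_j=2^j$. These choices meet the conditions of Step 3. For each $j\le J$, the periods $2^{j-1},\dots,2^j-1$ lie within the first $T$ rounds. By (18), they contribute at least $\zeta\tau/(54\sqrt J)$ to the regret. These sets of periods are disjoint, and $J\ge\Lambda_T/2$. Therefore

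$$\mathrm{Reg}_T\ge\frac{\zeta\tau\sqrt J}{54}\ge\frac{\zeta\tau\sqrt{\Lambda_T}}{81}.\qquad∎$$

**Corollary 3.2 (Minimax rates):** Under the conditions of Theorem 3.3, take the worst case over networks and instances satisfying Assumptions 2.1 and 2.3. Up to absolute constants, the minimax regret and the minimax last-iterate error are

$$GR\sqrt T+\zeta R\min\{T,\tau\sqrt{\Lambda_T}\}\qquad\text{and}\qquad\frac{GR}{\sqrt T}+\zeta R\min\Big\{1,\frac\tau T\Big\}.$$

As $T\to\infty$, with $n$ as in Theorem 3.3 and the other parameters fixed, the minimax regret is $(1+o(1))GR\sqrt T$.

*Proof:* Theorem 3.3 gives the lower bounds. Corollary 3.1 gives the upper bounds for the second entry of each minimum. For the first entry, take $\gamma=0$ and use Lemma 3.3 together with $\Delta_k\le\ell_k+\zeta\,\mathbb ED_k$ and $D_k\le R$. For the last claim, take $b=1+T^{1/3}$ in (15). ∎

## IV. Conclusions

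For fixed nonsmooth convex objectives, the cost of a time-varying network along the query trajectory is additive, and it scales with the heterogeneity of the objectives. On high-dimensional Euclidean balls with $T\ge\tau$, the minimax regret has order $GR\sqrt T+\zeta R\tau\sqrt{\ln(1+T/\tau)}$. A single-loop mirror descent method with constant step-sizes attains it. We have not determined whether the same order can be attained for every individual agent under constraints, or for all mixing times without a known bound $\tau$.
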